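# Partially linear multivariate regression under general measurement error laws: a sharp criterion for the error-free normal limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a partially linear model with a vector response, in which the $d$-dimensional covariate of the nonparametric part carries an additive error of known law. Yalaz and Tez (2020) state that the coefficient can be estimated with the same normal limit as without measurement error. We show that this is false as stated, and we find the condition that makes it true. The regression functions are Hölder. The covariate density is bounded and locally bounded below, and need not be smooth. If an explicit functional $\mathcal E_n$ of the error characteristic function tends to zero, a new estimator has the error-free limit uniformly over the model. The condition is also necessary for tight sequences of regular error laws, in a model with polynomially tailed covariate density that allows heteroscedasticity. For regular error laws we further determine the minimax risk at every sample size, with constants uniform in the error law, provided that both Hölder exponents are at most one or their sum is at least $d/2$.

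Keywords: multivariate regression, partially linear model, errors in variables, deconvolution, asymptotic normality, minimax risk

## 1. Introduction

Consider a response $Y\in\mathbb R^m$ and covariates $X\in\mathbb R^p$, $T\in\mathbb R^d$ with

$$Y=\beta^TX+g(T)+\varepsilon,\qquad E(\varepsilon\mid X,T)=0. \tag{1.1}$$

Put $\gamma(t)=E(X\mid T=t)$, $V=X-\gamma(T)$ and $B=E(VV^T)$. When $T$ is observed, the residual regression of Robinson (1988) gives, under regularity conditions,

$$\sqrt n\,\mathrm{vec}(\hat\beta-\beta)\Rightarrow\mathcal N(0,\Gamma),\qquad \Gamma=\mathrm{Cov}\{\mathrm{vec}(B^{-1}V\varepsilon^T)\}. \tag{1.2}$$

We call this the *error-free limit*. If $\mathrm{Cov}(\varepsilon\mid X,T)=\Sigma$, then $\Gamma=\Sigma\otimes B^{-1}$.

Here the data are $n$ independent copies of $(X,Y,W)$, where $W=T+U$. The error $U$ is independent of $(X,Y,T)$. Its characteristic function $\phi$ is known, has no zeros, and may depend on $n$.

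Liang (2000) combined Robinson's method with the deconvolution smoother of Fan and Truong (1993). Yalaz and Tez (2020) extended this to vector responses. Their Theorem 1 asserts the limit $\mathcal N(0,\Sigma\otimes B^{-1})$ for fixed ordinary smooth and supersmooth errors, under Hölder conditions of order $\theta\le1$.

That assertion cannot hold for any estimator. Let $X,T,U,\varepsilon$ be independent standard normal variables and $Y=\beta X+T+\varepsilon$. Their assumptions are met, with $\Sigma=B=1$. Given $(X,W)$, the response is $\mathcal N(\beta X+W/2,\,3/2)$, so the Fisher information for $\beta$ is $2/3$. In a regular parametric family, an asymptotic variance can be below the inverse information only on a Lebesgue null set (Bahadur, 1964). The limit therefore cannot be $\mathcal N(0,1)$ for every $\beta$. One gap in the published proof is that $n$ times a product of two $o(1)$ terms is treated as $o(1)$.

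Among other results, the closest is that of Lee, Han and Park (2018). For additive nonparametric parts, they obtain root-$n$ consistency for a limited range of error smoothness, and convergence rates outside that range. Butucea (2007) found optimal rates for the integrated squared density under fixed ordinary smooth and supersmooth errors. Error laws that shrink with $n$ were used by Delaigle (2008) for density estimation, and by Evdokimov and Zeleneev (2026) for smooth moment conditions with a finite-dimensional parameter. For functionals without measurement error, see Robins *et al.* (2008, 2009) and Aronow and Lopatto (2026).

To our knowledge, no earlier result says exactly when (1.2) survives measurement error, or gives the minimax risk of $\beta$ as a function of the error law. We obtain both under the assumptions of Section 3, without sorting errors into smoothness types.

Section 2 defines the estimator and Section 3 states the theorems. Section 4 applies them to standard error families, and Section 5 describes their limits. Proofs are in the Appendix.

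## 2. Construction of estimators

Let $\theta_1,\theta_2>0$ be the Hölder exponents of $g$ and $\gamma$, and let $f$ be the density of $T$. Put

$$s=\theta_1+\theta_2,\qquad r=\min(\theta_1,\theta_2),\qquad A_j=\sup_{|\xi|\le2^j}|\phi(\xi)|^{-1}\quad(j=0,1,\dots).$$

Fix an integer $J\ge0$ and set $h=2^{-J}$. With $\mathcal FF(\xi)=\int e^{-i\xi\cdot t}F(t)\,dt$, define

$$\mathcal DF(t)=(2\pi)^{-d}\int_{|\xi|\le 2^J}e^{i\xi\cdot t}\,\frac{\mathcal FF(\xi)}{\phi(\xi)}\,d\xi .$$

Then $\|\mathcal DF\|_2\le A_J\|F\|_2$. If the spectrum of $F$, meaning the support of $\mathcal FF$, lies in $|\xi|\le2^J$, then $E\,\mathcal DF(t+U)=F(t)$.

Let $K\ge0$ be an even Schwartz function with integral one and spectrum in the unit ball, and put $K_h=h^{-d}K(\cdot/h)$. Being analytic, $K$ is positive almost everywhere. Let $\pi_z(t)\in\mathbb R^q$ list the monomials in $(t-z)/h$ of degree at most $\ell=\lceil\max(\theta_1,\theta_2)\rceil-1$. For coordinates $Z,Z'$ of $(X,Y)$, form the $(q+1)\times(q+1)$ matrices

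$$L_i(z)=\mathcal D\left[K_h(\cdot-z)\binom{\pi_z}{Z_i}\binom{\pi_z}{Z_i'}^T\right](W_i).$$

Unbiased local moments of this kind are due to Delaigle, Fan and Carroll (2009). The mean $L(z)$ has upper left block $G(z)=E\{K_h(T-z)\pi_z(T)\pi_z(T)^T\}$, and

$$\det L(z)=\det G(z)\,\Omega_{ZZ'}(z). \tag{2.1}$$

The Schur complement $\Omega_{ZZ'}(z)$ is the $K_h$-weighted mean product of the residuals of $Z$ and $Z'$ from their population local polynomial fits in $T$.

A *weight* is a function $w\in C_c^\infty(\mathbb R^d)$ with $0\le w\le1$, such that $f$ is bounded below near its support, uniformly over the model. For bounded $f$, the eigenvalues of $G(z)$ are then bounded above and away from zero for $z\in\operatorname{supp}w$ and $h\le1$. Hence $\det G(z)$ lies in a known interval $[c_1,c_2]\subset(0,\infty)$.

Take $n$ even, discarding one observation if necessary, and split the sample into halves.

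1. On the first half, average the upper left blocks of the $L_i(z)$. Clip the determinant of this average to $[c_1,c_2]$, and call the result $\hat a(z)$.
2. For distinct indices $i_1,\dots,i_{q+1}$ in the second half, take the determinant whose $l$th row is the $l$th row of $L_{i_l}(z)$. Let $\hat D(z)$ be its average over all such ordered tuples. It is unbiased for (2.1).
3. Compute $\int w\hat D/\hat a\,dz$, repeat with the halves exchanged, and call the average $S_{ZZ'}$.

Collect these numbers in matrices and define

$$\hat\beta=S_{XX}^{-1}S_{XY}, \tag{2.2}$$

projected onto the ball $|\beta|\le2M$, with $M$ as below. Set $\hat\beta=0$ if $S_{XX}$ is singular. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm.

The determinant clears a random denominator, as density weighting does in Powell, Stock and Stoker (1989). Dividing by $\hat a$ then removes the roughness of $f$, which deconvolution would otherwise amplify.

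## 3. Main results

Fix $M$ larger than a constant that depends only on $d,p,m$, and let $I=[0,1]^d$. Let $\mathcal P$ be the set of laws of $(X,Y,T)$ that satisfy (1.1) and Assumptions 1–3.

**Assumption 1.** $f\le M$ on $\mathbb R^d$, and $f\ge1/M$ on $I$.

**Assumption 2.** $|\beta|\le M$ and $E(|X|^6+|\varepsilon|^6\mid T)\le M$. The eigenvalues of $E(VV^T1_{\{T\in I\}})$ are at least $1/M$.

**Assumption 3.** The coordinates of $g$ and $\gamma$ have Hölder norms at most $M$ on $\mathbb R^d$, of orders $\theta_1$ and $\theta_2$ respectively. The norm of order $\theta$ bounds the derivatives of orders $0,\dots,\lceil\theta\rceil-1$, and the $(\theta-\lceil\theta\rceil+1)$-Hölder constants of the highest ones.

The next condition is used only for lower bounds. It is a version of the derivative conditions of Fan (1991) that prescribes no rate of decay. Put $k=\lfloor d/2\rfloor+1$.

**Assumption 4 (regular errors).** For some $\kappa\ge2$, $P(|U|\le\kappa)\ge1/2$. There is a unit vector $e$ such that, for every $j\ge0$, $\phi$ is $C^k$ and $\max_{|\nu|\le k}|\partial^\nu\phi|\le\kappa/A_j$ on

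$$\{\xi:\ |\xi-\tau e|<\tau/\kappa\ \text{ for some }\tau>\kappa2^j\}.$$

Let $\sum^*$ denote a sum if $r$ is not an integer, and a maximum if it is. Define

$$\mathcal E_n=\min_{J\ge0}\Big\{n4^{-sJ}+{\sum_{j\le J}}^{*}4^{-rj}(A_j^2-1)+\frac{2^{dJ}A_J^4}{n}\Big\}. \tag{3.1}$$

Since $B$ involves the whole range of $T$, we also need some control of $f$ outside $I$. A *reference density* $f_*$ is a density that is continuous and positive on an open set $\mathcal T$ of $f_*$-probability one. The uniform density on $I$ is an example. Put

$$\mathcal P(f_*)=\{P\in\mathcal P:\ f_*/M\le f\le Mf_*\}.$$

We say that (1.2) holds *uniformly* on a class if the bounded Lipschitz distance between the two laws in (1.2) tends to zero uniformly on it.

**Theorem 1.** *Let the error law depend on $n$.*

*i. Suppose $\mathcal E_n\to0$. For every reference density $f_*$, there are deterministic choices of $J_n$ and $w_n$ for which (2.2) satisfies*

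$$\sqrt n(\hat\beta-\beta)=B^{-1}n^{-1/2}\sum_{i=1}^nV_i\varepsilon_i^T+o_P(1)$$

*and (1.2), both uniformly on $\mathcal P(f_*)$.*

*ii. Suppose the error laws are tight and satisfy Assumption 4 with a common $\kappa$. Let $f_*(t)\propto(1+|t|^2)^{-k}$. If any estimator satisfies (1.2) uniformly on $\mathcal P(f_*)$, then $\mathcal E_n\to0$.*

The next theorem gives the best possible accuracy whether or not $\mathcal E_n\to0$. Put

$$\Lambda_J={\sum_{j\le J}}^{*}4^{-rj}A_j^2,\qquad \rho_n^2=1\wedge\min_{J\ge0}\Big\{4^{-sJ}+\frac{\Lambda_J}n+\frac{2^{dJ}A_J^4}{n^2}\Big\},$$

and let $\mathcal R_n=\inf_{\tilde\beta}\sup_{P\in\mathcal P}E|\tilde\beta-\beta|$.

**Theorem 2.** *The following hold for every $n$.*

*i. If $\max(\theta_1,\theta_2)\le1$ or $s\ge d/2$, then $\mathcal R_n\le C\rho_n$.*

*ii. Under Assumption 4, $\mathcal R_n\ge c\rho_n$.*

*Here $C$ depends only on $d,p,m,\theta_1,\theta_2,M$, and $c>0$ depends only on these and $\kappa$.*

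The restriction in part i always holds when $d\le2$. In every dimension it covers the exponents considered by Yalaz and Tez.

For a fixed error law, asymptotic normality can persist with a different covariance. The *standard weight* is supported in $(0,1)^d$ and equals one on $I_\delta=[\delta,1-\delta]^d$. Here $\delta\le1/4$ is so small that $E(VV^T1_{\{T\in I_\delta\}})$ has eigenvalues at least $1/(2M)$ throughout $\mathcal P$.

**Theorem 3.** *Fix $P\in\mathcal P$ and the error law. Suppose that $\sum_{j\ge0}4^{-rj}A_j^2<\infty$ and $n4^{-sJ_n}+2^{dJ_n}A_{J_n}^4/n\to0$. With $J=J_n$ and the standard weight,*

$$\sqrt n\,\mathrm{vec}(\hat\beta-\beta)\Rightarrow\mathcal N\big(0,\mathrm{Cov}\{\mathrm{vec}(B_w^{-1}\psi)\}\big).$$

*Here $B_w=E\{w(T)VV^T\}$ and $\psi=\mathcal D_\infty[w\,(X-\gamma)(Y-\beta^TX-g)^T](W)$, where $\mathcal D_\infty$ is $\mathcal D$ without the frequency cutoff.*

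## 4. Applications to ordinary smooth and supersmooth errors

Let $U=\sigma_nU_0$ with $0\le\sigma_n\le1$, and let $\phi_0$ be the characteristic function of $U_0$. Call $U_0$ *ordinary smooth of order $\alpha>0$* if

$$|\phi_0(\xi)|\ge c(1+|\xi|)^{-\alpha},\qquad |\partial^\nu\phi_0(\xi)|\le C(1+|\xi|^{-|\nu|})(1+|\xi|)^{-\alpha}\quad(|\nu|\le k).$$

The first bound is required everywhere, and the second only on some open cone. Call $U_0$ *supersmooth of order $\alpha$* if the same holds with $(1+|\xi|)^{-\alpha}$ replaced by $e^{-C|\xi|^\alpha}$ in the first bound and by $e^{-c|\xi|^\alpha}$ in the second.

Vectors with independent Laplace or gamma coordinates are ordinary smooth, with $\alpha$ the sum of the coordinate orders. Vectors with independent normal or Cauchy coordinates are supersmooth. In both cases Assumption 4 holds with $\kappa$ free of $\sigma_n$.

**Corollary 1.** *The condition $\mathcal E_n\to0$ holds if and only if $s>d/2$ and*

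$$\sigma_n^\alpha=o\Big(\min\big\{1,\ n^{(r-\alpha)/(2s)},\ n^{(2s-4\alpha-d)/(8s)}\big\}\Big)\quad\text{(ordinary smooth)},$$

$$\sigma_n=o\big(n^{-1/(2s)}(\log n)^{1/\alpha}\big)\quad\text{(supersmooth)}.$$

*If $r=\alpha\notin\mathbb N$, the entry $1$ in the minimum is replaced by $(\log n)^{-1/2}$.*

For example, let $d=1$ and let $g,\gamma$ be Lipschitz. The threshold is $\sigma_n=o(n^{-5/32})$ for Laplace errors, and $\sigma_n=o(n^{-1/4}\sqrt{\log n})$ for normal errors.

For ordinary smooth errors, $A_j\asymp(1+\sigma_n2^j)^\alpha$. Balancing the terms of $\rho_n$ gives

$$\rho_n\asymp n^{-1/2}+n^{-\frac{2s}{2s+d}}+\Big(\frac{\sigma_n^{2\alpha}}n\Big)^{\frac{s}{2(s-r+\alpha)}}+\Big(\frac{\sigma_n^{2\alpha}}n\Big)^{\frac{2s}{2s+4\alpha+d}},$$

with the further term $\sigma_n^\alpha\sqrt{\log n/n}$ if $r=\alpha\notin\mathbb N$. At $\sigma_n=1$, Theorem 3 applies when $r>\alpha$ and $s>2\alpha+d/2$. If either inequality is strictly reversed, Theorem 2 excludes a uniform root-$n$ rate. For supersmooth errors with $\sigma_n=1$, $\rho_n\asymp(\log n)^{-s/\alpha}$.

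The theorems also cover laws of neither type. Suppose $U$ is standard normal with probability $a_n<1$ and zero otherwise. Then $A_j\le(1-a_n)^{-1}$, and $A_0\to1$ only if $a_n\to0$. So $\mathcal E_n\to0$ exactly when $s>d/2$ and $a_n\to0$.

## 5. Discussion

Criterion (3.1) replaces the claim that measurement error never affects the limit law. Compared with Yalaz and Tez, we assume more moments and bounded $g$ and $\gamma$. We drop all smoothness of $f$, and the upper bounds ask only that $\phi$ have no zeros.

The lower bounds use binary responses and a covariate density of full support. We do not claim that they remain sharp if $\varepsilon$ is known to be independent of $(X,T)$, or if $T$ is known to have compact support. When $s<d/2$ and $\max(\theta_1,\theta_2)>1$, Theorem 2 gives only a lower bound, although Theorem 1 still applies. The results of Aronow and Lopatto (2026) on variance estimation suggest that a rough $f$ slows the rate in that range. The covariance in Theorem 3 is not claimed to be efficient.

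## Appendix

Constants $c,C$ never depend on $n$, $J$ or $P$. In the upper bounds they may depend on the weight, but not on the error law. In the lower bounds they may depend on $\kappa$.

Put $R=Y-\beta^TX$. A determinant is linear in its last column, so $S_{XY}-S_{XX}\beta=S_{XR}$.

If $\Pi$ is a monomial of degree at most two in $(X,Y,R)$, then $E(\Pi^2\mid T=t)f(t)\le C$. Hence, for any function $F$,

$$E\{\Pi^2F(T,U)^2\}\le C\,E\int F(t,U)^2\,dt. \tag{A.1}$$

In particular $E\{\Pi^2F(W)^2\}\le C\|F\|_2^2$. The same bound holds for functions of several independent observations.

**Lemma 1.** *Let $F=w_0H$, where $w_0$ is a Schwartz function and $H$ has bounded Hölder norm of order $r$. Let $\mathcal S_0=\{|\xi|\le1\}$ and $\mathcal S_j=\{2^{j-1}<|\xi|\le2^j\}$ for $j\ge1$. For all $x_j\ge0$,*

$$\sum_jx_j\int_{\mathcal S_j}|\mathcal FF|^2\le C\|w_0\|_{\mathcal S}^2\,{\sum_j}^*4^{-rj}x_j,$$

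*where $\|\cdot\|_{\mathcal S}$ is a fixed Schwartz seminorm.*

**Proof.** For $|\nu|=\lceil r\rceil-1$ and $|y|\le1$, the product rule gives $\|\partial^\nu F(\cdot+y)-\partial^\nu F\|_2\le C\|w_0\|_{\mathcal S}|y|^{r-|\nu|}$. Apply Plancherel's identity with $y$ equal to $2^{-j}$ times each coordinate vector. This gives $\int_{\mathcal S_j}|\mathcal FF|^2\le C\|w_0\|_{\mathcal S}^24^{-rj}$ for $j\ge1$, and the case $j=0$ is immediate. If $r$ is an integer, $F$ lies in the Sobolev space $H^r$, so that $\sum_j4^{rj}\int_{\mathcal S_j}|\mathcal FF|^2\le C\|w_0\|_{\mathcal S}^2$. ∎

Put $N=nh^d/A_J^2$ and $w_h=w*K_h$. The functions $w_h$, $h\le1$, are bounded in the Schwartz space and converge there to $w$ as $h\to0$. Define

$$\Psi_h(t)=w_h(t)\{X-\gamma(t)\}\{R-g(t)\}^T,\qquad \psi_h=\mathcal D\Psi_h(W).$$

As a polynomial in $(X,R)$, $\Psi_h$ has coefficients of the form in Lemma 1.

**Lemma 2.** *Let $n\ge2q+2$, and suppose that $N\ge1$ or $q=1$. Then*

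$$E\Big|S_{XR}-\frac1n\sum_i(\psi_{h,i}-E\psi_h)\Big|^2\le C\Big(h^{2s}+\frac{h^{2r}A_J^2}n+\frac{h^d}{N^2}\Big), \tag{A.2}$$

$$E\Big|S_{XX}-\int w\lambda\,\Omega_{XX}\,dz\Big|^2\le Ch^d(N^{-1}+N^{-2}). \tag{A.3}$$

*Here $\lambda$ is a random function. On $\operatorname{supp}w$ we have $c\le\lambda\le C$, $E\{\lambda(z)-1\}^2\le C/N$, and*

$$0\preceq\Omega_{XX}(z)-E\{K_h(T-z)VV^T\}\preceq Ch^{2r}\mathbf I_p. \tag{A.4}$$

**Proof.** *Bias.* Let $g_z,\gamma_z$ be the population local polynomial fits to $R$ and $X$. Subtracting a Taylor polynomial of $g$ at $z$ and using $|G^{-1}|\le C$ gives

$$|g(t)-g_z(t)|\le Ch^{\theta_1}(1+|t-z|/h)^{\ell+1}. \tag{A.5}$$

The same holds for $\gamma$ with $\theta_2$. The conditional means of $V$, $\varepsilon$ and $V\varepsilon^T$ given $T$ vanish. Therefore

$$\Omega_{XR}(z)=E\{K_h(T-z)(\gamma-\gamma_z)(T)(g-g_z)(T)^T\}=O(h^s),$$

and (A.4) follows in the same way.

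*Pilot.* It suffices to treat one ordering of the halves and then average. Put $\lambda=\det G/\hat a$, so that $c\le\lambda\le C$. The reciprocal of the clipped determinant is bounded and locally Lipschitz. Hence $|\lambda-1|\le C|\tilde G-G|$, where $\tilde G$ is the average in step 1. By (A.1), $E|\tilde G-G|^2\le C/N$.

*Hoeffding decomposition.* Condition on the first half and consider one entry. The mean of $\int w\hat D/\hat a$ is $\int w\lambda\Omega_{ZZ'}$. Writing $L_i=L+(L_i-L)$ in each row gives the Hoeffding decomposition. Its kernel of order $l$ is a sum of boundedly many terms, each obtained by centring every factor in

$$\int b(z)\prod_{i=1}^l\Pi_i\,\mathcal D\big[K^{(i)}_h(\cdot-z)\big](W_i)\,dz .$$

Here $|b|\le Cw$, and each $K^{(i)}$ is a monomial times $K$. Centring does not increase the second moment. The Cauchy–Schwarz inequality for the measure $|K_h^{(1)}(t_1-z)|\,dz$ gives

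$$\Big\|\int b(z)\prod_{i=1}^lK_h^{(i)}(t_i-z)\,dz\Big\|^2_{L^2(\mathbb R^{dl})}\le Ch^{-d(l-1)}.$$

By (A.1), the component of order $l$ has variance at most $Cn^{-l}A_J^{2l}h^{-d(l-1)}=Ch^dN^{-l}$. Since $l\le q+1$, this proves (A.3), and it bounds the components with $l\ge2$ in (A.2).

*First-order component.* Differentiating (2.1) shows that the first-order component for $S_{XR}$ is the centred sample mean of $\mathcal D\Psi(W)$, where

$$\Psi(t)=\int w\lambda\,K_h(t-z)\Big[\{X-\gamma_z(t)\}\{R-g_z(t)\}^T+\pi_z(t)^TG(z)^{-1}\pi_z(t)\,\Omega_{XR}(z)\Big]dz .$$

Put $\bar K(x)=K(x)(1+|x|)^{2\ell+2}$. By (A.5), each coefficient of the polynomial $\Psi-\Psi_h$ is at most $C\,[w(h^r+|\lambda-1|)]*\bar K_h$ in absolute value. By Young's inequality, its squared $L^2$ norm has expectation at most $C(h^{2r}+N^{-1})$. Replacing $\Psi$ by $\Psi_h$ therefore costs at most $Cn^{-1}A_J^2(h^{2r}+N^{-1})$ in mean square. Since $A_J^2/(nN)=h^d/N^2$, (A.2) follows. ∎

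For the lower bounds we may take $p=m=1$. In general, pad $X$ and $Y$ with independent random signs and set the other entries of $\beta$ to zero.

Let $f_0$ be the density proportional to $K*(1+|\cdot|^2)^{-k}$. It has spectrum in the unit ball, and $f_0\asymp(1+|t|^2)^{-k}$. Consider the laws

$$T\sim f_0,\qquad P(X=x,Y=y\mid T)=\tfrac14\{1+x\gamma(T)\}\{1+y(\beta x+g(T))\},\quad x,y=\pm1. \tag{A.6}$$

We require $|\beta|,|g|,|\gamma|\le1/8$ and Hölder norms at most one. These laws belong to the class in Theorem 1(ii).

Write $\tilde F(W)=E\{F(T)\mid W\}$. Let $\mu$ be the law of $(X,Y,W)$ when $\beta=g=\gamma=0$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. One observation has $\mu$-density

$$\mathsf p=1+x\tilde\gamma+y(\tilde g+\beta\tilde\gamma)+xy(\beta+\widetilde{\gamma g}). \tag{A.7}$$

Assumption 4 is in force in Lemmas 3–5. Call a bounded function *$j$-high* if its spectrum is a compact subset of

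$$\{\pm(\tau e+\xi):\ \tau\ge3\kappa2^j,\ |\xi|\le\tau/(3\kappa)\}.$$

**Lemma 3.** *Let $F=\sum_jF_j$ be a finite sum in which $F_j$ is $j$-high. Suppose each point lies within distance one of at most four of the spectra. Then $\|\tilde F\|^2\le C\sum_jA_j^{-2}EF_j(T)^2$.*

**Proof.** We use the weighted Plancherel argument of Fan (1991). Let $Q$ be the law of $U$. The density of $W$ is at least $c(1+|t|^2)^{-k}$, so

$$\|\tilde F\|^2\le C\int(1+|t|^2)^k|(f_0F)*Q|^2\,dt\le C\|\bar\phi\,\mathcal F(f_0F)\|_{H^k}^2.$$

The spectrum of $f_0F_j$ lies within distance one of that of $F_j$. It is thus inside the region of Assumption 4 and its reflection. Bounded overlap and the product rule bound the right side by $C\sum_jA_j^{-2}\|\mathcal F(f_0F_j)\|_{H^k}^2$. Finally, $\|\mathcal F(f_0F_j)\|_{H^k}^2\le C\int f_0F_j^2$. ∎

In the next two lemmas, $c_0>0$ is a small constant. The *rough function* is whichever of $g,\gamma$ has exponent $r$ (either one if $\theta_1=\theta_2$). The other has exponent $s-r\ge r$.

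**Lemma 4.** *Let $0\le j_0\le J$, $0\le\Delta\le c_02^{-sJ}$ and $0\le\Delta'\le c_0$. Put $\Lambda=\sum^*_{j_0\le j\le J}4^{-rj}A_j^2$. There are two laws (A.6), with $\beta=0$ and $\beta=-\Delta-\Delta'$ and with $|g|,|\gamma|\le C2^{-rj_0}$, whose densities satisfy*

$$\|\mathsf p_1-\mathsf p_0\|^2\le\Delta'^2+C\Delta^2/\Lambda+C(\Delta+\Delta')^24^{-rj_0}A_{j_0}^{-2}.$$

**Proof.** Let $j$ run over $j_0,\dots,J$ if $r\notin\mathbb N$, and over a single maximizing index otherwise. For a small constant $a$, put

$$\chi_j(t)=\sqrt2\cos(6\kappa2^je\cdot t),\qquad v=a\sum_j2^{-rj}\chi_j,\qquad u=\sum_jb_j\chi_j,\qquad b_j=\frac{\Delta2^{-rj}A_j^2}{a\Lambda}.$$

The Hölder norm of $v$ of order $r$ is at most $Ca$, because $v$ is a lacunary series if $r\notin\mathbb N$ and a single term otherwise. The norm of $u$ of order $s-r$ is at most $C\sum_jb_j2^{(s-r)j}\le C\Delta2^{sJ}/a$. Both are small if we choose first $a$ and then $c_0$ small. The same sums give $|u|,|v|\le C2^{-rj_0}$.

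Under both laws the rough function is $v$. The other function is $0$ under the first law and $u$ under the second.

Since $\sum_jb_j^2A_j^{-2}=\Delta^2/(a^2\Lambda)$, Lemma 3 gives $\|\tilde u\|^2\le C\Delta^2/\Lambda$. Also

$$uv-\Delta=a\sum_i2^{-ri}\sum_jb_j(\chi_i\chi_j-1_{\{i=j\}}).$$

For fixed $i$, the $j$th summand has only the nonzero frequencies among $\pm6\kappa(2^j\pm2^i)e$. It is $j$-high, and the overlap condition holds. Lemma 3 and the triangle inequality in $i$ give $\|\widetilde{uv}-\Delta\|^2\le C\Delta^2/\Lambda$. Lemma 3 also gives $\|\tilde v\|^2\le C4^{-rj_0}A_{j_0}^{-2}$.

By (A.7), $\mathsf p_1-\mathsf p_0=-\Delta'xy+H$. Here $H$ is $xy(\widetilde{uv}-\Delta)$ plus either $(x+\beta y)\tilde u$ or $y(\tilde u+\beta\tilde v)$. Because $f_0$ has spectrum in the unit ball, $E(uv)(T)=\Delta$. So $H$ is orthogonal to $xy$, and the bound follows. ∎

Random-sign priors for binary models appear in Robins *et al.* (2009). The prior below is built so that both perturbations and their centred product have no low frequencies. This makes the bound uniform in the error law.

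**Lemma 5.** *Let $0\le\Delta\le c_02^{-sJ}$. There are two priors on laws (A.6), with $\beta=0$ and $\beta=-\Delta$ and with $|g|,|\gamma|\le C2^{-rJ}$, whose $n$-sample mixtures satisfy*

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le Cn^2\Delta^22^{-dJ}A_J^{-4}.$$

**Proof.** *The priors.* Let $\chi=K/\|K\|_2$. Poisson summation gives $\sum_{\nu\in\mathbb Z^d}\chi(t-\nu)^2=1$. With independent uniform signs $\zeta_{l\nu}$, put

$$\eta_l(t)=\sum_\nu\zeta_{l\nu}\chi(t/h-\nu)\quad(l=1,2,3),\qquad \eta_0=2-\eta_1^2-\eta_2^2,\qquad\vartheta=15\kappa\,e\cdot t/h,$$

$$u=\eta_1\cos\vartheta+\eta_2\sin\vartheta+\eta_0\cos2\vartheta+\eta_0\eta_3\sin2\vartheta,$$

$$v=\eta_1\cos\vartheta+\eta_2\sin\vartheta+(1-\eta_3^2)\cos2\vartheta+\eta_3\sin2\vartheta .$$

As a trigonometric polynomial in $\vartheta$, the product $uv$ has constant term

$$\tfrac12\{\eta_1^2+\eta_2^2+\eta_0(1-\eta_3^2)+\eta_0\eta_3^2\}=1 .$$

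The coefficients of $u$, $v$ and $uv$ are uniformly bounded and have spectrum in $|\xi|\le5/h$. So every $F\in\mathcal U=\{u,v,uv-1\}$ is $J$-high, for every choice of signs.

Each such $F(t)$ has prior mean zero. Indeed, let $F_0=\eta_1\cos\vartheta+\eta_2\sin\vartheta$. Then $EF_0=E\eta_0=E(F_0\eta_0)=E\eta_3=0$ and $EF_0^2=E\eta_3^2=1$, and $\eta_3$ is independent of $(F_0,\eta_0)$.

Put $a=\sqrt{c_0}\,h^r$ and $b=\Delta/a\le\sqrt{c_0}\,h^{s-r}\le a$. Under both priors the rough function is $av$. The other function is $0$ under the first prior and $bu$ under the second. Bernstein's inequality gives the Hölder bounds.

By (A.7), the two densities are $1+aH_0$ and $1+aH_0+bH_1$, where

$$H_0=y\tilde v,\quad H_1=(x-\Delta y)\tilde u+axy(\widetilde{uv}-1)\qquad\text{if }g=av,$$

$$H_0=x\tilde v,\quad H_1=y(\tilde u-a^2\tilde v)+axy(\widetilde{uv}-1)\qquad\text{if }\gamma=av.$$

*A more informative experiment.* Given the signs, draw $n$ observations from $1+2aH_0$. Then draw $n$ more, from $1$ under the first prior and from $1+2bH_1$ under the second. Call all these data $\mathcal O$. Choosing between the two samples by a fair coin at each index reproduces the original experiment.

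The first sample has the same mixture law under both priors. Apply data processing, the chain rule along the second sample, the bound $\mathrm{KL}\le\chi^2$ and Jensen's inequality. With expectations under the second prior, this gives

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le4nb^2E\|E(H_1\mid\mathcal O)\|^2\le\frac{Cnb^2}{A_J^2}\max_{F\in\mathcal U}\sup_tE\big[E\{F(t)\mid\mathcal O\}^2\big]. \tag{A.8}$$

The last step is Lemma 3, since the posterior mean of $F$ is again $J$-high.

*The posterior means.* Flipping one sign $\zeta=\zeta_{l\nu}$ changes each $F\in\mathcal U$ by a $J$-high function bounded by $C|\chi(t/h-\nu)|$. Fix all the other signs, and let $P_\pm$ be the two densities of $\mathcal O$. By Lemma 3, their squared Hellinger distance is at most $\delta=Cna^2h^d/A_J^2$. Therefore

$$E\big[E(\zeta\mid\mathcal O,\text{other signs})^2\big]=E\int\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\delta .$$

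By Jensen's inequality, the posterior mean of any nonempty product of distinct signs has $L^2$ norm at most $\sqrt\delta$. Since $F(t)$ has mean zero, it is a linear combination of such products. The absolute sum of its coefficients is bounded, because $\sup_t\sum_\nu|\chi(t-\nu)|<\infty$. Thus the supremum in (A.8) is at most $C\delta$, and $ab=\Delta$ gives the result. ∎

**Proof of Theorem 1(i).** Let $J$ attain the minimum in (3.1). Then $h$, $nh^{2s}$, $h^{2r}A_J^2$ and $nh^d/N^2$ all tend to zero. Also $N\ge nh^d/A_J^4\to\infty$.

Fix a weight $w$ supported in $\mathcal T$. Since $E|e^{i\xi\cdot U}/\phi(\xi)-1|^2=|\phi(\xi)|^{-2}-1$,

$$(2\pi)^dE\int|\mathcal DF(t+U)-F(t)|^2dt=\int_{|\xi|\le2^J}|\mathcal FF|^2(|\phi|^{-2}-1)+\int_{|\xi|>2^J}|\mathcal FF|^2 .$$

Apply this to the coefficients of $\Psi_h$. By (A.1) and Lemma 1,

$$E|\psi_h-w_h(T)V\varepsilon^T|^2\le C(\mathcal E_n+h^{2r})\to0 .$$

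Lemma 2 now shows that, in mean square and uniformly on $\mathcal P(f_*)$,

$$\sqrt nS_{XR}-n^{-1/2}\sum_iw(T_i)V_i\varepsilon_i^T\to0,\qquad S_{XX}-E\{w(T)VV^T\}\to0. \tag{A.9}$$

Choose weights $w^{(l)}$ supported in $\mathcal T$ and increasing to one there. Since (A.9) is uniform for each $l$, it holds for $w_n=w^{(l_n)}$ if $l_n\to\infty$ slowly enough. Moreover, $E\{1-w_n(T)\}\le M\int(1-w_n)f_*\to0$. So $w_n$ may be replaced by one in the sum and the expectation in (A.9).

The eigenvalues of $B$ are at least $1/M$, and the expansion follows. The third moments of $V\varepsilon^T$ are uniformly bounded, so Lyapunov's theorem gives (1.2) uniformly. ∎

**Proof of Theorem 1(ii).** Consider two sequences of mixtures with $\beta=0$ and $|\beta|=\delta/\sqrt n$, on whose supports $\Gamma\to\Gamma_0>0$ uniformly. By hypothesis, $\sqrt n$ times the estimator has normal limits under them, with variance $\Gamma_0$ and means $\delta$ apart. Data processing and the weak lower semicontinuity of KL give

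$$\liminf\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge\delta^2/(2\Gamma_0). \tag{A.10}$$

*Step 1: $A_j\to1$ for each fixed $j$.* Fix $\xi$, and let $v(t)$ be $\cos(\xi\cdot t)$ or $\sin(\xi\cdot t)$. In (A.6) take $\gamma=0$, $g=av$ with $a$ small, and $\beta\in\{0,n^{-1/2}\}$. Then

$$\Gamma_0=1-a^2Ev(T)^2,\qquad \mathrm{KL}=\tfrac12E(1-a^2\tilde v^2)^{-1}+o(1).$$

So (A.10) gives $\liminf E\tilde v^2\ge Ev(T)^2-2a^2$. Letting $a\to0$ shows that $E\,\mathrm{Var}(e^{i\xi\cdot T}\mid W)\to0$.

Write $Q$ for the error law and $f_W$ for the density of $W$. Since $T=W-U$, this expected variance equals

$$\frac12\iint|e^{i\xi\cdot u}-e^{i\xi\cdot u'}|^2\int\frac{f_0(z-u)f_0(z-u')}{f_W(z)}\,dz\;Q(du)Q(du').$$

As $f_W\le\sup f_0$, the inner integral is bounded below on bounded sets, uniformly in $n$. By tightness, $1-|\phi(\xi)|^2\to0$. Lévy's continuity theorem makes this convergence locally uniform, which proves the claim.

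*Step 2.* Suppose $\mathcal E_n\ge3\tau>0$ along a subsequence. Let $J$ be the least integer with $n4^{-sJ}\le\tau$, so that $2^{-sJ}\asymp n^{-1/2}$. Along a further subsequence, one of the other two terms of (3.1) is at least $\tau$. In both cases below, $\Gamma_0=1$.

Suppose $2^{dJ}A_J^4/n\ge\tau$. Fix an integer $l\ge1$, and apply Lemma 5 at level $J+l$ with $\Delta=\delta/\sqrt n$, where $\delta>0$ is small enough for this $l$. Then $\mathrm{KL}\le C\delta^22^{-dl}/\tau$. For large $l$ this contradicts (A.10).

Suppose instead that the middle term is at least $\tau$. By Step 1 there is a sequence $j_0\to\infty$ with $j_0\le J$ and $A_{j_0}\to1$. The indices below $j_0$ contribute $o(1)$ to that term, so eventually $\Lambda\ge\tau/2$ in Lemma 4.

Apply Lemma 4 with $\Delta=\delta/\sqrt n$ for a small fixed $\delta>0$, and $\Delta'=\delta'/\sqrt n$ for any fixed $\delta'>0$. Both densities tend to one uniformly, so $\mathrm{KL}=\{\tfrac12+o(1)\}\,n\|\mathsf p_1-\mathsf p_0\|^2$. Then (A.10) yields

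$$(\delta+\delta')^2\le\delta'^2+C\delta^2/\tau .$$

This is false for large $\delta'$. ∎

**Proof of Theorem 2.** Put $v_n(J)=\Lambda_J/n+2^{dJ}A_J^4/n^2$, which increases with $J$. Let $J_*$ be the least $J\ge0$ with $v_n(J)\ge4^{-sJ}$. Treating $J<J_*$ and $J\ge J_*$ separately shows that $\rho_n\asymp2^{-sJ_*}$.

(i) If $J_*=0$ or $n<2q+2$, then $\rho_n\ge c$ and the estimator $0$ suffices. Otherwise use (2.2) with $J=J_*-1$ and the standard weight. Then $v_n(J)\le h^{2s}$, so $N\ge h^{d/2-s}$. If $s\ge d/2$ then $N\ge1$, and if $\max(\theta_1,\theta_2)\le1$ then $q=1$. In either case Lemma 2 applies.

By Lemma 1 and (A.1), $E|\psi_h|^2\le C\Lambda_J$. Since $h^{2r}A_J^2\le\Lambda_J$, (A.2) gives $E|S_{XR}|^2\le Ch^{2s}$.

We have $w_h\ge c$ on $I_\delta$ for all $h\le1$, so (A.4) gives $\int w\lambda\Omega_{XX}\succeq c\mathbf I_p$. By (A.3) and Chebyshev's inequality, $S_{XX}$ is invertible with $|S_{XX}^{-1}|\le C$ outside an event of probability at most $Ch^d(N^{-1}+N^{-2})\le Ch^s$. On that event the loss is at most $3M$. Hence $E|\hat\beta-\beta|\le Ch^s\le C\rho_n$.

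(ii) Take $J=J_*$ and $\Delta=c'2^{-sJ}$ with $c'\le c_0$. If $2^{dJ}A_J^4/n^2\ge4^{-sJ}/2$, Lemma 5 gives $\mathrm{KL}\le Cc'^2$.

Otherwise $\Lambda_J/n\ge4^{-sJ}/2$. Let $j_0$ be the least index with $\Lambda_{j_0}\ge\Lambda_J/2$. Then $\Lambda\ge\Lambda_J/2$ in Lemma 4, and $A_{j_0}^2\ge c\Lambda_{j_0}\ge c\Lambda_J/2$. That lemma with $\Delta'=0$ gives $\mathrm{KL}\le Cn\Delta^2/\Lambda_J\le Cc'^2$.

In both cases, for small $c'$, Pinsker's inequality bounds the total variation distance by $1/2$. Le Cam's two-point inequality then gives $\mathcal R_n\ge\Delta/4$. ∎

**Proof of Theorem 3.** The hypotheses imply $h\to0$, $h^rA_J\to0$ and $N\to\infty$. So the right side of (A.2) is $o(1/n)$, and $S_{XX}\to B_w\succ0$ in probability.

Let $H$ be a coefficient of $(X-\gamma)(R-g)^T$. By Lemma 1, $\mathcal D_\infty(wH)\in L^2$, and

$$\|\mathcal D(w_hH)-\mathcal D_\infty(wH)\|_2^2\le C\|w_h-w\|_{\mathcal S}^2\sum_{j\ge0}4^{-rj}A_j^2+C\sum_{j>J}4^{-rj}A_j^2\to0 .$$

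By (A.1), $\psi_h\to\psi$ in mean square. The central limit theorem and Slutsky's lemma complete the proof. ∎

**Proof of Corollary 1.** Put $\bar h=n^{-1/(2s)}$. The first term of (3.1) tends to zero exactly when $h=o(\bar h)$. The third term then forces $s>d/2$, and the second forces $\sigma_n\to0$. Assume both conditions, so that $A_j\to1$ for each fixed $j$.

In the ordinary smooth case, $A_j\asymp(1+\sigma_n2^j)^\alpha$. Split the middle term at a large fixed index. This shows that the last two terms of (3.1) tend to zero exactly when

$$\sigma_n^{2\alpha}{\sum_{j\le J}}^*4^{(\alpha-r)j}\to0\qquad\text{and}\qquad \sigma_n^{4\alpha}h^{-4\alpha-d}/n\to0 .$$

Both expressions are nondecreasing in $J$, and grow by a bounded factor at each step. So they vanish for some $h=o(\bar h)$ exactly when they vanish for $h\asymp\bar h$. This is the stated condition.

In the supersmooth case, the third term requires $A_J^4\le n$ eventually. Hence $\sigma_n\le Ch(\log n)^{1/\alpha}$, which proves necessity.

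Conversely, under the stated condition choose $h=o(\bar h)$ with $h=\bar h\,n^{-o(1)}$ and $(\sigma_n/h)^\alpha=o(\log n)$. Then $A_J=n^{o(1)}$, and the third term tends to zero. In the middle term, the indices with $\sigma_n2^j\le1$ contribute $o(1)$ by dominated convergence. The others contribute at most $C\sigma_n^{2r}A_J^2\to0$. ∎
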